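# The Price of Dichotomizing a Censored Selection Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much precision is lost when the censored selection variable of a nonseparable sample selection model, such as hours of work, is replaced by a participation indicator. For the distribution structural function of the entire population, the two kinds of data give the same identified set but different minimax rates, and we determine both. With the censored variable, this parameter is $\sqrt n$-estimable if and only if one moment of nonparticipation is finite, even though it is identified only at infinity. Dichotomizing can raise the error to the power $2/3$, and can do no worse. With a Gaussian selection equation the rates are $n^{-\min(R^2,1/2)+o(1)}$ and $n^{-R^2/(1+R^2)+o(1)}$. The optimal rate is attained by a rank-based estimator that has no tuning parameter and does not estimate the control function.

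**JEL-codes:** C14, C21, C24

## 1 Introduction

This paper studies the statistical value of observing a censored selection variable. The leading example is a wage equation in which the researcher may use hours of work or only the decision to work. The target is the distribution of offered wages in the entire population. Without restrictions on the dependence between the unobservables, it is identified through instrument values at which almost everyone works. With a binary selection rule, such identification at infinity is known to preclude $\sqrt n$ estimation.

We show that hours can restore the parametric rate. Let $D$ indicate participation, and let $U$ be the share of the population whose instrument is more favorable to work than one's own. Under a regularity condition on the selection equation, $\sqrt n$ estimation from hours is possible exactly when
$$\mathbb E[(1-D)/U^2]<\infty .$$
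We also find the minimax rate when this moment is infinite. A single three-step estimator attains the rate in all cases, and knowledge of the selection equation would not improve it. In the parametric case we prove asymptotic normality and give confidence intervals. Some regularity is indispensable: if the selection equation is unrestricted, hours do not reduce the minimax risk at all.

The closest work is Fernández-Val, van Vuuren and Vella (2018), henceforth FVV, whose model we use. They recommend keeping the censored variable because it identifies local effects and tightens the propensity score bounds for the selected population. Our analysis differs in two ways. First, we compare the two kinds of data by precision, in a problem where identification cannot distinguish them. Second, their $\sqrt n$ theory uses correctly specified models of fixed dimension in both steps, whereas both of our equations are nonparametric.

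Our paper is also related to the literature on the intercept of the binary selection model. Chamberlain (1986) established its irregularity. Heckman (1990), Andrews and Schafgans (1998), Khan and Tamer (2010) and Goh (2018) study slower rates, the last under smoothness restrictions that we do not impose. Our rate for binary data is the familiar bias-variance trade-off and serves as a benchmark. For the linear type 3 tobit model, Honoré et al. (1997) and Chen (1997) estimate slopes at the parametric rate, and the former also treat symmetric errors. Fernández-Val and Hong (2025) recover population distributions without a large-support instrument by restricting the dependence between the unobservables. We leave that dependence free.

Finally, we borrow from statistics. Our moment condition is the integrability condition of Woodroofe (1985) and Stute and Wang (2008) for truncated data, applied to the control function. In their setting the truncated variable and its threshold are observed, while here neither is. The estimator combines trimming to make selected samples comparable, as in Chen (1997) and Lee (2009), with the telescoping sum of multilevel Monte Carlo (Giles, 2008).

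Section 2 presents the model. Section 3 discusses identification and limits to precision. Section 4 gives the estimator and its theory, and Section 5 applies the results to a Gaussian selection equation. Proofs are in the Appendix.

## 2 Model

In FVV, the outcome $g(X,Z_1,\varepsilon)$ is observed when a censored variable $C$ is positive. We take the treatment $X$ and controls $Z_1$ to have finite support and work within one cell $(x,z_1)$. Let $Z$ be a continuously distributed scalar instrument and $U=1-F_Z(Z)$, which is uniform on $(0,1)$. The model is
$$C=\max(h(U,V),0),\qquad D=1(C>0),\qquad Y=DY^*,\tag{2.1}$$
where $V$ is unobserved and $Y^*\in[0,1]$ is a function of the potential outcome. The object of interest is
$$\theta=\mathbb E[Y^*]=\int_0^1\mu(v)\,dv,\qquad \mu(v)=\mathbb E[Y^*\mid V=v].$$
For $Y^*=1\{g(x,z_1,\varepsilon)\le y\}$, the function $\mu$ is the local distribution structural function of FVV. Averaging $\theta$ over $z_1$ gives their $G(y,x)$ for the entire population. We call $(Y,C,U)$ the *censored data* and $(Y,D,U)$ the *dichotomized data*. Our estimator uses only the ordering of $U$, so $F_Z$ need not be known.

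Let $F(c\mid u)=\mathbb P(h(u,V)\le c)$ for $c\geq 0$. The nonparticipation probability is $t(u)=F(0\mid u)$.

**Assumption 1 (Control Function).** *(a) $(Y^*,V)$ is independent of $U$, $V$ is uniform on $(0,1)$, and each $v\mapsto h(u,v)$ is strictly increasing. (b) $t$ is positive and nondecreasing on $(0,1)$.*

Part (a) is the assumption of FVV. It implies that, almost surely, $D=1\{V>t(U)\}$, and that $V=F(C\mid U)$ when $D=1$. Part (b) says that the instrument encourages work but never guarantees it. The distribution of $Y^*$ given $V$ is unrestricted.

**Assumption 2 (First Stage).** *There are $L<\infty$ and a nondecreasing function $\Gamma$ on $(0,1)$, with $\Gamma(u)-\Gamma(u/2)\le L$ for all $u$, such that*
$$|\log F(c\mid u')-\log F(c\mid u)|\le\Gamma(u')-\Gamma(u)\qquad\text{for all } c\ge0,\ u<u'.$$

Thus the log distribution of hours varies by a bounded amount each time $u$ is halved. Continuity is not required.

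**Remark 1 (Examples).** Suppose $t(u)/t(u/2)$ is bounded. If $h(u,v)=\Psi^{-1}(v)-\Psi^{-1}(t(u))$ for a log-concave distribution function $\Psi$, concavity gives Assumption 2 with $\Gamma=\log t$. Consider instead the logistic distribution regression $\Lambda(\pi_0(c)-\pi_1(c)z)$ used by FVV, with $\pi_1(0)>0$ and $|\pi_1(c)|\le K\pi_1(0)$. Its logarithm has derivative $-\pi_1(c)(1-\Lambda)$ in $z$, so $\Gamma=K\log t$ works.

## 3 Identification and limits to precision

### 3.1 Bounds for the global effect

Let $t_0=\lim_{u\downarrow0}t(u)$. The following observation is in substance due to Manski (1990) and Heckman and Vytlacil (2001).

**Proposition 1 (Equal Identified Sets).** *Under Assumption 1, the identified set for $\theta$ is $[\int_{t_0}^1\mu,\ \int_{t_0}^1\mu+t_0]$ with either kind of data.*

These are the bounds of FVV for the entire population. Their comparison with the propensity score concerns the selected population and is unaffected. For $\theta$, any gain from hours must be a gain in precision.

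### 3.2 Rates

For $n\ge2$ define
$$(\rho_n^C)^2=\inf_{0<a<1}\Big\{t(a)^2+\frac1n+\frac1n\int_a^1\frac{t(u)}{u^2}\,du\Big\},\qquad
(\rho_n^D)^2=\inf_{0<a<1}\Big\{t(a)^2+\frac1n+\frac1n\int_a^1\frac{du}{u^2}\Big\}.$$

The expressions differ only by the factor $t(u)$, which has a simple explanation. Moving the instrument from $2u$ to $u$ brings into work those with $t(u)<V\le t(2u)$. Estimating their contribution from about $nu$ observations costs a variance of order $1/(nu)$. But the entrants are at the bottom of the hours distribution. If hours are observed, all but a fraction of about $t(2u)$ of the observations can be left out of the comparison, and the variance falls in proportion.

**Theorem 1 (Lower Bounds).** *Fix $n\geq 2$ and any $h$ satisfying Assumption 1, and let $h$ be known. For every estimator $\tilde\theta$ based on $n$ independent censored observations, there is a distribution of $Y^*\in\{0,1\}$ given $V$ such that*
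$$\mathbb P\big(|\tilde\theta-\theta|\ge\rho_n^C/12\big)\ge1/4 .$$
*For dichotomized observations the same holds with $\rho_n^D$.*

The second bound is attained by a Heckman-type average. The estimator $(na)^{-1}\sum_i1(U_i\le a)Y_i$ has bias at most $t(a)$ and variance at most $1/(na)$. The infimum over $a$ of its mean squared error is therefore at most $(\rho_n^D)^2$. Section 4 shows that the first bound is also attained. The next result thus compares two minimax rates.

**Corollary 1 (Price of Dichotomizing).** *Under Assumption 1:*

*(a) $\sqrt n\rho_n^C$ is bounded if and only if $\mathbb E[(1-D)/U^2]<\infty$, whereas $\sqrt n\rho_n^D\to\infty$ always.*

*(b) $\rho_n^C\le\rho_n^D\le2(\rho_n^C)^{2/3}$ for all $n\geq 2$. The exponent $2/3$ cannot be increased, even under Assumption 2.*

### 3.3 The role of the first stage

Hours are useful because they reveal who has a low value of $V$. This requires comparing the hours of people with nearby instrument values, which Assumption 1 alone does not justify.

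**Theorem 2 (Unrestricted First Stage).** *Fix $t$, $n$ and $\delta>0$, and consider all models satisfying Assumption 1 with this $t$. The minimax value of $\mathbb P(|\tilde\theta-\theta|\ge\delta)$ over possibly randomized estimators is the same for censored and dichotomized data.*

## 4 Estimation and inference

We have a random sample of size $n=2^{J+1}-1$, with $J\ge1$. Other sample sizes are handled by discarding at most half the observations at random, which increases $\rho_n^C$ by a factor of at most $\sqrt2$.

### 4.1 Step 1: Grouping by the instrument

Label the observations so that $U_1<\dots<U_n$, and form the groups
$$I_j=\{2^j,\dots,2^{j+1}-1\},\qquad j=0,\dots,J.$$
Early groups are small and little affected by selection. Late groups are large and more affected.

### 4.2 Step 2: Retaining the marginal workers

Fix $j<J$. For $0\le k\le j$, cut $I_j\cup I_{j+1}$ into $3\cdot2^k$ consecutive blocks of size $2^{j-k}$. Let $r_{jk}$ be the largest number of nonparticipants in any of these blocks, and set
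$$k_j=\min\{k:r_{jk}\le2^{k/2}\},\qquad r_j=r_{jk_j}.$$
The minimum exists because $r_{jj}\le1$. In each block of size $2^{j-k_j}$, retain the $r_j$ observations with the lowest hours. The retained set $\mathcal R_j$ contains every nonparticipant in $I_j\cup I_{j+1}$, and it is empty if there is none.

### 4.3 Step 3: Estimation of the global effect

Let $w_{ji}=2^{-j}$ for $i\in I_j$ and $w_{ji}=-2^{-j-1}$ for $i\in I_{j+1}$. The estimator is
$$\hat\theta=2^{-J}\sum_{i\in I_J}Y_i+\sum_{j=0}^{J-1}\sum_{i\in\mathcal R_j}w_{ji}Y_i .$$
It starts from the mean of the largest group and adds the differences between adjacent groups, computed on retained observations only. Its key property is that the missing outcomes cancel exactly, except for that of the first observation.

**Lemma 1 (Cancellation).** *Let $\Delta_j=\sum_{i\in\mathcal R_j}w_{ji}Y_i^*$. Then*
$$\hat\theta=2^{-J}\sum_{i\in I_J}Y_i^*+\sum_{j=0}^{J-1}\Delta_j-(1-D_1)Y_1^*.$$

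The first term is unbiased for $\theta$. Each $\Delta_j$ contrasts nearly identically distributed blocks, so it is nearly centered.

### 4.4 Inference

Split the data at random into a fixed number $q\ge2$ of equal subsamples whose size has the form $2^{J+1}-1$. Compute $\hat\theta$ on each, and form the usual Student interval with $q-1$ degrees of freedom. Under the conditions of Theorem 4 below, with $\operatorname{Var}(Y^*)>0$, the estimates are independent and asymptotically normal with a common positive variance. The interval then has asymptotically exact coverage and length $O_P(n^{-1/2})$.

### 4.5 Asymptotic theory

**Theorem 3 (Rate Optimality).** *For every $L$ and $\epsilon>0$ there is $K=K(L,\epsilon)$ with the following property. For every $J\geq1$ and every model satisfying Assumptions 1 and 2, there is an event $\mathcal E$, which does not involve the outcome, such that*
$$\mathbb P(\mathcal E)\ge1-\epsilon,\qquad \mathbb E\big[(\hat\theta-\theta)^21_{\mathcal E}\big]\le K(\rho_n^C)^2.$$
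*In particular, $\hat\theta-\theta=O_P(\rho_n^C)$ uniformly over these models.*

By Theorem 1 this rate cannot be improved, even when $h$ is known. The estimator uses neither $t$ nor $L$, and it loses no logarithmic factor by adapting to them.

**Remark 2 (Quantiles).** Let $\hat G(y)$ be the estimator for $Y^*=1\{g\le y\}$ and $G(y)$ its target. Suppose the $\tau$-quantile $y_\tau$ lies in $[y_0,y_1]$, and $|G(y)-\tau|\ge c_0|y-y_\tau|$ there, with $c_0>0$. Set $\hat y_\tau=y_0+\int_{y_0}^{y_1}1\{\hat G(y)\le\tau\}\,dy$. The same $\mathcal E$ serves for all $y$, so Chebyshev's inequality gives
$$\mathbb E[|\hat y_\tau-y_\tau|1_{\mathcal E}]\le\int\min\Big\{1,\frac{K(\rho_n^C)^2}{c_0^2(y-y_\tau)^2}\Big\}dy\le \frac{4\sqrt K}{c_0}\rho_n^C.$$
Quantiles therefore inherit the rate.

For the limit distribution, let $\psi_1=Y^*-\theta$. For $0<b<1$, let $\psi_b$ be $(Y^*-\mu(b))1(V\le b)$ minus its mean. Put $b_{-1}=1$ and $b_d=t(2^{-d})$ for $d\ge0$, where $t(1)$ denotes the left limit.

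**Theorem 4 (CLT).** *Suppose Assumptions 1 and 2 hold, $t$ and $\mu$ are continuous on $(0,1)$, and $\mathbb E[(1-D)/U^2]<\infty$. Then, as $J\to\infty$,*
$$\sqrt n(\hat\theta-\theta)\rightsquigarrow N(0,\sigma^2),\qquad\sigma^2=\sum_{d\ge0}2^{d+1}\operatorname{Var}(\psi_{b_{d-1}}-\psi_{b_d}),$$
*and $\operatorname{Var}(Y^*)\le\sigma^2<\infty$.*

## 5 Application: a Gaussian selection equation

Let $C=\max(\gamma_0+\gamma_1Z+e,0)$, where $\gamma_1>0$, $Z$ and $e$ are standard normal, and $Z$ is independent of $(Y^*,e)$. The dependence between $Y^*$ and $e$ remains unrestricted. The instrument explains a share $R^2=\gamma_1^2/(1+\gamma_1^2)$ of the variance of desired hours.

**Corollary 2 (Gaussian Rates).** *Assumptions 1 and 2 hold, and*
$$\rho_n^C=n^{-\min(R^2,1/2)+o(1)},\qquad\rho_n^D=n^{-R^2/(1+R^2)+o(1)}.$$
*The minimax rate with hours is $n^{-1/2}$ if and only if either $R^2>1/2$, or $R^2=1/2$ and $\mathbb P(D=1)>1/2$.*

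**Table 1: Exponents of the minimax rates**

| $R^2$ | 1/4 | 1/3 | 1/2 | 2/3 | 3/4 |
|---|---|---|---|---|---|
| Censored data | 1/4 | 1/3 | 1/2 | 1/2 | 1/2 |
| Dichotomized data | 1/5 | 1/4 | 1/3 | 2/5 | 3/7 |

The parametric rate needs a strong instrument, but hours are also valuable with a weak one. When $R^2\le1/2$, an error of $\delta$ requires $\delta^{-1/R^2+o(1)}$ censored observations and $\delta^{-1-1/R^2+o(1)}$ dichotomized ones. Throughout this range, dichotomizing multiplies the required sample size by $\delta^{-1+o(1)}$.

## 6 Conclusion

Dichotomizing a censored selection variable leaves the identified set for the population distribution unchanged. It can nonetheless slow the best rate of estimation from nearly $n^{-1/2}$ to $n^{-1/3}$. We have characterized both rates and given an estimator that attains the faster one without knowing the selection equation.

Our results concern bounded outcomes, a scalar instrument and discrete covariates, and we make no claim that the variance in Theorem 4 is efficient. Continuous covariates and heaping in reported hours are left to future work.

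## Appendix A: Proofs of Section 3

### A.1 Proposition 1

As $u\downarrow0$, $\mathbb E[Y\mid U=u]=\int_{t(u)}^1\mu\to\int_{t_0}^1\mu$ and $\mathbb P(D=0\mid U=u)\to t_0$. The dichotomized data therefore identify both endpoints, and $\theta$ lies between them. Replacing $Y^*$ on $\{V\le t_0\}$ by a Bernoulli variable with arbitrary mean leaves the censored data unchanged and produces every point of the interval. ∎

### A.2 An equivalent form of the rate

Let $Q(a)=1+\int_a^1t(u)u^{-2}du$. Since $t$ is nondecreasing and at most one,
$$t(a)\le aQ(a)\le1.\tag{A.1}$$
By continuity there is $a_n\in(0,1)$ with $na_n^2Q(a_n)=1$. Set $\iota_n=1/(na_n)$. Then
$$\iota_n=a_nQ(a_n),\qquad\iota_n^2=Q(a_n)/n,\qquad \max\{t(a_n),n^{-1/2}\}\le\iota_n\le1 .$$
We claim that
$$\rho_n^C/\sqrt2\le\iota_n\le\sqrt2\rho_n^C.\tag{A.2}$$
Taking $a=a_n$ in the definition of $\rho_n^C$ gives the first inequality. For the second, if $a\le a_n$ then $\iota_n^2\le Q(a)/n$. If $a>a_n$, then $Q(a_n)\le Q(a)+t(a)/a_n$. Hence $\iota_n^2\le Q(a)/n+t(a)\iota_n$, which implies $\iota_n^2\le2Q(a)/n+t(a)^2$.

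### A.3 Theorem 1

We use Le Cam's two-point method. For $f:(0,1)\to[0,1]$, compare the models in which $Y^*$ given $V$ is Bernoulli with mean $1/2$ and with mean $1/2+f(V)/4$. Their values of $\theta$ differ by $\frac14\int f$.

Suppose that for one observation the $\chi^2$ divergence of the second model from the first is at most $1/(4n)$. For the sample it is then at most $e^{1/4}-1<1$, so the total variation distance is below $1/2$. Every estimator consequently errs by at least $\frac18\int f$, with probability at least $1/4$, in one of the two models. Let $H(v)=\mathbb P(t(U)<v)$.

*Censored data.* The divergence is $\frac14\mathbb E[Df(V)^2]=\frac14\int f^2H$. Take
$$f(v)=\min\Big\{1,\frac{a_n}{H(v)}\Big\}=a_n+a_n\int_{a_n}^11\{u>H(v)\}\frac{du}{u^2}.$$
For $u\ne H(v)$, we have $u>H(v)$ if and only if $t(u)\ge v$. Fubini's theorem gives $\int f=a_nQ(a_n)=\iota_n$. Moreover $\int f^2H\le a_n\int f=1/n$. By (A.2), $\iota_n/8\ge\rho_n^C/12$.

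*Dichotomized data.* Take $f(v)=1(v\le b)$ with $b=\rho_n^D/\sqrt2<1$. The divergence is
$$\frac14\mathbb E\Big[\frac{(b-t(U))^2}{1-t(U)}1\{t(U)<b\}\Big]\le\frac14b^2H(b).$$
If $nb^2H(b)>1$, choose $a$ with $1/(nb^2)<a<H(b)$. Then $t(a)^2+1/(na)<2b^2=(\rho_n^D)^2$, contradicting the definition of $\rho^D_n$. The divergence is thus at most $1/(4n)$, and $b/8\ge\rho_n^D/12$. ∎

### A.4 Corollary 1

(a) Since $a_n\le n^{-1/2}$, we have $n\iota_n^2=Q(a_n)\to1+\mathbb E[(1-D)/U^2]$, and (A.2) gives the first claim. For every $a\in(0,1)$, $n(\rho_n^D)^2\ge\min\{1/a,\,nt(a)^2\}$, which gives the second.

(b) The first inequality follows from $t\le1$. For the second, take $a=1/(n\iota_n^{4/3})\in[a_n,1)$. By (A.1), $t(a)\le aQ(a_n)=\iota_n^{2/3}$. Hence $(\rho_n^D)^2\le2\iota_n^{4/3}$, and (A.2) applies.

For sharpness, let $h(u,v)=\log(v/u)$. Then $F(c\mid u)=\min(1,ue^c)$, and Assumption 2 holds with $\Gamma(u)=\log u$. Here $t(u)=u$, so $\rho_n^C\asymp\sqrt{\log n/n}$ and $\rho_n^D\asymp n^{-1/3}$. ∎

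### A.5 Theorem 2

The dichotomized data are a function of the censored data, which gives one inequality. For the other, divide $(0,1)$ into $N$ equal intervals. Let $W(u)$ be constant on each interval, with independent values uniform on $(0,N)$. Every realization of $h_W(u,v)=e^{W(u)}(v-t(u))$ satisfies Assumption 1 with the given $t$.

Condition on all $(U_i,V_i,Y_i^*)$, and suppose the $U_i$ lie in different intervals. The participants' values of $\log C_i$ are then independent uniforms on $(0,N)$, shifted by $\log(V_i-t(U_i))$. Averaged over $W$, the distribution of the censored sample is therefore within total variation distance
$$\epsilon_N=\frac{n^2}N+\mathbb E\min\Big\{1,\frac1N\sum_{i:D_i=1}|\log(V_i-t(U_i))|\Big\}$$
of that of a sample with artificial hours $D_ie^{W_i'}$, where the $W_i'$ are independent uniforms on $(0,N)$.

The artificial sample can be generated from dichotomized data. Applying any estimator to it increases that estimator's worst-case error probability by at most $\epsilon_N$. This number does not depend on the distribution of $Y^*$ given $V$, and it tends to zero as $N\to\infty$. ∎

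## Appendix B: Proofs of Section 4

### B.1 Notation

We write $\mathbb E_U$ for expectation conditional on $(U_1,\dots,U_n)$. Conditionally, the pairs $(Y_i^*,V_i)$ are i.i.d. with their original distribution. The symbol $\lesssim$ hides absolute constants.

Set $C_i^*=C_i$ if $D_i=1$, and $C_i^*=\log(V_i/t(U_i))\le 0$ otherwise. Almost surely these values have no ties. For a block $B$ of size $m$ and $0\le r\le m$, let $S_B(r)$ be the sum of $Y_i^*$ over the $r$ members with the lowest $C_i^*$. Let $S_B^\circ(r)$ be the sum over the $r$ members with the lowest $V_i$.

Let $\delta_B$ be the range of $\Gamma(U_i)$ over $B$, and $\omega_j$ its range over $I_j\cup I_{j+1}$. For each partition in Section 4.2, $\sum_B\delta_B\le\omega_j$. Assumption 2 gives
$$\Gamma(u')-\Gamma(u)\le L\{1+\log_2(u'/u)\},\qquad u<u'.\tag{B.1}$$
For uniform order statistics, $\log(U_{i+1}/U_i)$ is exponential with mean $1/i$. Minkowski's inequality and (B.1) thus yield
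$$\mathbb E(1+\omega_j)^2\lesssim(1+L)^2.\tag{B.2}$$

We use the Efron–Stein inequality (Steele, 1986). If $S$ is a square-integrable function of independent inputs, then
$$\operatorname{Var}S\le\tfrac12\sum_i\mathbb E(S-S^{(i)})^2\le\sum_i\mathbb E(S-S_{-i})^2 .$$
Here $S^{(i)}$ replaces input $i$ by an independent copy, and $S_{-i}$ is any function of the other inputs.

### B.2 Lemma 1

Let $\nu_j=2^{-j}\sum_{i\in I_j}(1-D_i)Y_i^*$. Because $\mathcal R_j$ contains all nonparticipants of both groups, $\sum_{i\in\mathcal R_j}w_{ji}Y_i=\Delta_j-\nu_j+\nu_{j+1}$. The first term of $\hat\theta$ equals $2^{-J}\sum_{i\in I_J}Y_i^*-\nu_J$. On summing, the $\nu$ terms reduce to $-\nu_0$. ∎

### B.3 Auxiliary lemmas

**Lemma 2 (One Block).** *$\operatorname{Var}_US_B(r)\le r$ and $\mathbb E_U|S_B(r)-S_B^\circ(r)|\le2r\delta_B$.*

*Proof.* Resampling observation $i$ changes $S_B(r)$ by at most one, and only if $i$ is among the lowest $r$ before or after. The probabilities of these events sum over $i$ to at most $2r$. The Efron–Stein inequality gives the first claim.

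For the second we may assume $0<r<m$. Let $F_i(c)=F(c\mid U_i)$ for $c>0$ and $F_i(c)=t(U_i)e^c$ for $c\le0$. Then $F_i$ is nondecreasing, $V_i=F_i(C_i^*)$, and $F_i\le e^{\delta_B}F_{i'}$ for $i,i'\in B$. Let $V_{(r)}$ be the $r$th smallest $V_i$ in $B$.

Suppose $i$ enters $S_B(r)$ but not $S_B^\circ(r)$. Then some $i'$ enters $S_B^\circ(r)$ but not $S_B(r)$, and
$$V_{(r)}<V_i\le F_i(C_{i'}^*)\le e^{\delta_B}V_{i'}\le e^{\delta_B}V_{(r)}.$$
Given $V_{(r)}$, the $m-r$ larger values are uniform on $(V_{(r)},1)$. Since $V_{(r)}\sim\mathrm{Beta}(r,m-r+1)$, the expected number of such $i$ is at most
$$(m-r)(e^{\delta_B}-1)\,\mathbb E\frac{V_{(r)}}{1-V_{(r)}}=r(e^{\delta_B}-1).$$
The number of such $i$ is also at most $r$, and it bounds $|S_B(r)-S_B^\circ(r)|$. Finally, $\min(1,e^\delta-1)\le2\delta$. ∎

The next lemma allows the number retained to be chosen from the same data.

**Lemma 3 (Evaluation at a Maximum).** *Let $(M_l,\xi_l(\cdot))$, $l=1,\dots,N$, be independent, with $M_l$ taking finitely many integer values. Suppose that for each $r$, $\mathbb E\xi_l(r)=0$, $|\xi_l(r)|\le\alpha$ and $\sum_l\mathbb E\xi_l(r)^2\le s^2$. Then $W=\sum_l\xi_l(\max_{l'}M_{l'})$ satisfies*
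$$|\mathbb EW|\le3\alpha,\qquad\mathbb EW^2\le s^2+15\alpha^2.$$

*Proof.* Put $M_l'=M_l+l/(N+1)$ and $M'=\max_lM_l'$. The value of $M'$ determines both $\max_lM_l$ and the maximizing index $l^*$. Let $p_l(x)=\mathbb P(M_l'>x)$ and $\lambda(x)=\sum_lp_l(x)$, so that $\mathbb P(M'\le x)\le e^{-\lambda(x)}$. Applying this at the largest support point with $\lambda(x)\ge y$ gives $\mathbb P(\lambda(M')\ge y)\le e^{-y}$. Hence $\mathbb E\lambda(M')\le1$ and $\mathbb E\lambda(M')^2\le2$.

Given $M'=x$, the summands are independent, and each $l\ne l^*$ is conditioned only on $M_l'\le x$. This conditioning changes its mean by at most $2\alpha p_l(x)$ and its second moment by at most $\alpha^2p_l(x)$. Therefore
$$|\mathbb E[W\mid M'=x]|\le\alpha(1+2\lambda(x)),\qquad\operatorname{Var}(W\mid M'=x)\le s^2+\alpha^2(1+\lambda(x)).$$
Taking expectations proves both claims. ∎

**Lemma 4 (One Level).** *For $0\le k\le j<J$,*
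$$|\mathbb E_U[\Delta_j1(k_j=k)]|\lesssim(1+\omega_j)2^{k/2-j},\qquad\mathbb E_U[\Delta_j^21(k_j=k)]\lesssim(1+\omega_j)^22^{3k/2-2j}.$$

*Proof.* Consider the blocks of size $m=2^{j-k}$. Write $w_B$ for the weight on $B$, and $\bar r=2^{k/2}$. We have $\sum_Bw_B=0$, and $\mathbb E_US_B^\circ(r)$ does not depend on $B$. By Lemma 2, $\beta(r)=\sum_Bw_B\mathbb E_US_B(r)$ therefore satisfies
$$|\beta(r)|\le2^{1-j}r\omega_j.\tag{B.3}$$

Let $\xi_B(r)=w_B\{S_B(r)-\mathbb E_US_B(r)\}$ for $r\le\min(m,\bar r)$, and $\xi_B(r)=0$ otherwise. Put $W=\sum_B\xi_B(r_{jk})$. On $\{k_j=k\}$ we have $\Delta_j=W+\beta(r_{jk})$ and $r_{jk}\le\bar r$. Apply Lemma 3 with $M_B$ equal to the number of nonparticipants in $B$, $\alpha=2^{-j}\bar r$ and $s^2=3\cdot4^{-j}\bar r^3$. This gives
$$|\mathbb E_UW|\le3\cdot2^{-j}\bar r,\qquad\mathbb E_UW^2\le18\cdot4^{-j}\bar r^3,$$
and the second claim follows.

For the first, note that $r_{jk}$ is nonincreasing in $k$. Hence $\{k_j\le k\}=\{r_{jk}\le\bar r\}$, and $W$ vanishes off this event. Thus
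$$W1(k_j=k)=W-W1(k_j\le k-1).$$
The last term is zero if $k=0$. If $k\ge1$, merge the blocks in pairs to form those of size $2m$. Assign each merged block the sum of its two functions $\xi_B$. Let its $M_l$ be the larger of its two nonparticipant counts if their total is at most $2^{(k-1)/2}$, and $n$ otherwise. The sum in Lemma 3 is then exactly $W1(k_j\le k-1)$, so its mean is at most $6\cdot2^{-j}\bar r$ in absolute value. Together with (B.3), this proves the first claim. ∎

**Lemma 5 (Sum of Levels).** *For every $L$ and $\epsilon>0$ there is $K$ with the following property. For any $0\le j_0\le j_1<J$, some event $\mathcal E'$ determined by $(U_i,D_i)_{i\le n}$ has probability at least $1-\epsilon$ and satisfies*
$$\mathbb E\Big[\Big(\sum_{j=j_0}^{j_1}\Delta_j\Big)^21_{\mathcal E'}\Big]\le K\Big(4^{-j_0}+\sum_{j=j_0}^{j_1}2^{-j}t(2^j/n)\Big).$$

*Proof. Step 1.* We first bound $k_j$. For $A\ge2$, the binomial Chernoff bound gives $\mathbb P(U_i>Ai/n)\le e^{-Ai/8}$. Choose $A=A(\epsilon)$ so that $\mathcal E_1=\{U_i\le Ai/n\text{ for all }i\}$ has probability at least $1-\epsilon/2$. Take any $A'\ge e^{L(3+\log_2A)}$. On $\mathcal E_1$, (B.1) gives $t(U_i)\le A't(2^j/n)$ for $i\in I_j\cup I_{j+1}$. Define
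$$N_j=A'\{2^jt(2^j/n)+2^{j-j_0}\},$$
and let $\bar k_j$ be the least integer with $2^{3\bar k_j/2}\ge4N_j$.

If $\bar k_j\ge j$, then $k_j\le\bar k_j$. Otherwise put $\bar r=2^{\bar k_j/2}$. On $\mathcal E_1$, a block of size $2^{j-\bar k_j}$ has conditional expected nonparticipant count at most $N_j/\bar r^2\le\bar r/4$. Its count exceeds $\bar r$ with probability at most $\exp\{(e-1)\bar r/4-\bar r\}\le e^{-\bar r/2}$. Consequently,
$$\mathbb P_U(k_j>\bar k_j)\le3\bar r^2e^{-\bar r/2}\lesssim1/N_j\le2^{j_0-j}/A'.$$
For $A'=A'(L,\epsilon)$ large enough, $\mathcal E'=\{k_j\le\bar k_j\text{ for }j_0\le j\le j_1\}$ has probability at least $1-\epsilon$.

*Step 2.* On $\mathcal E'$, $\Delta_j$ equals $\tilde\Delta_j=\Delta_j1(k_j\le\bar k_j)$. Summing Lemma 4 over $k$ gives
$$|\mathbb E_U\tilde\Delta_j|\lesssim(1+\omega_j)N_j^{1/3}2^{-j},\qquad\mathbb E_U\tilde\Delta_j^2\lesssim(1+\omega_j)^2N_j4^{-j}.$$
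Each $\tilde\Delta_j$ involves only $I_j\cup I_{j+1}$, so the conditional variance of their sum is at most $3\sum_j\mathbb E_U\tilde\Delta_j^2$. For the squared conditional mean, use the Cauchy–Schwarz inequality and $\sum_jN_j^{-1/3}\lesssim1$. We obtain
$$\mathbb E_U\Big(\sum_j\tilde\Delta_j\Big)^2\lesssim\sum_j(1+\omega_j)^2N_j4^{-j}.$$
The $N_j$ are nonrandom, so (B.2) completes the proof. ∎

### B.4 Theorem 3

We use two elementary bounds. First, for $x>0$ and $0<a<1$,
$$\mathbb P(D_i=0\text{ for some }i\le x)\le\frac x{na}+na\,t(a).\tag{B.4}$$
This is trivial unless $1\le x<n$. In that case the first term bounds $\mathbb P(U_{\lfloor x\rfloor}>a)$ by Markov's inequality, and the second bounds the expected number of nonparticipants with $U_i\le a$. Second, monotonicity gives
$$2^{-j}t(2^j/n)\le\frac2n\int_{2^j/n}^{2^{j+1}/n}\frac{t(u)}{u^2}\,du,\qquad j<J.\tag{B.5}$$

Let $\epsilon<1$, and take $a=\epsilon a_n$ and $x=\epsilon^2/\iota_n$ in (B.4). With probability at least $1-2\epsilon$, every $i\le x$ participates. Let $j_0$ be the least $j\ge0$ with $2^{j+2}>x$. On this event, $\Delta_j=0$ for $j<j_0$, and $(1-D_1)Y_1^*\le1/x=\iota_n/\epsilon^2$.

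If $j_0<J$, apply Lemma 5 with $j_1=J-1$, noting that $2^{-j_0}<4\iota_n/\epsilon^2$. Terms with $2^j<na_n$ have $t(2^j/n)\le\iota_n$, so they contribute at most $8\iota_n^2/\epsilon^2$ to the sum in that lemma. By (B.5), the remaining terms contribute at most $2Q(a_n)/n=2\iota_n^2$.

The first term in Lemma 1 has mean $\theta$ and variance at most $1/n\le\iota_n^2$. Let $\mathcal E$ be the intersection of the participation event with $\mathcal E'$. Then $\mathbb P(\mathcal E)\ge1-3\epsilon$ and $\mathbb E[(\hat\theta-\theta)^21_{\mathcal E}]\le K(L,\epsilon)\iota_n^2$. Use (A.2) and replace $\epsilon$ by $\epsilon/3$. ∎

### B.5 Theorem 4

The moment condition says that $\int_0^1t(u)u^{-2}du<\infty$. By monotonicity, $t(u)=o(u)$ and $\sum_d2^db_d<\infty$. Since $\operatorname{Var}\psi_b\le b$, we have $\sigma^2<\infty$. Moreover $\psi_1=\sum_{d\ge0}(\psi_{b_{d-1}}-\psi_{b_d})$ in $L^2$, so the Cauchy–Schwarz inequality gives $\operatorname{Var}Y^*\le\sigma^2$.

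*Step 1: the early levels are negligible.* Choose $z_n\to\infty$ so slowly that $a=z_n^2/\sqrt n\to0$ and $na\,t(a)=z_n^4t(a)/a\to0$. By (B.4), with probability tending to one every $i\le x=z_n\sqrt n$ participates. Define $j_0$ from this $x$ as in Section B.4, so that $n4^{-j_0}\to0$. By (B.5),
$$n\sum_{j\le J-1-p}2^{-j}t(2^j/n)\le 2\int_0^{2^{-p}}\frac{t(u)}{u^2}\,du,$$
which tends to zero as $p\to\infty$. Lemma 5 then gives, for every $\delta>0$,
$$\lim_{p\to\infty}\limsup_{J\to\infty}\mathbb P\Big(\sqrt n\,\Big|\sum_{j\le J-1-p}\Delta_j-(1-D_1)Y_1^*\Big|>\delta\Big)=0.\tag{B.6}$$

*Step 2: block sizes at a late level.* Fix $d\ge0$, and put $j=J-1-d$, $b=b_d$ and $k^*=\lceil2j/3\rceil$. Since $r_{jk}\le2^{j-k}$, we always have $k_j\le k^*$.

For $k=k^*-l$ with $l\ge0$ fixed, the block size $m=2^{j-k}$ is of order $n^{1/3}$. By Hoeffding's inequality and a union bound, the nonparticipant fractions of all blocks are uniformly within $o_P(1)$ of their conditional means. The largest of these means belongs to the last block and tends to $b$ in probability. Hence there are constants $\epsilon_n\to0$ with
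$$\mathbb P(|r_{jk}/m-b|>\epsilon_n)\to0.$$
For a large fixed $l$ we have $2^{k/2}/m\le2^{3(1-l)/2}<b$, so $\mathbb P(k_j\le k^*-l)\to0$. It therefore suffices to treat finitely many sequences $k=k^*-l$.

*Step 3: linearization of a block.* Write $\psi_{bi}$ for $\psi_b$ evaluated at observation $i$. We show that, uniformly over $0\le r\le m$ with $|r/m-b|\le\epsilon_n$,
$$\operatorname{Var}\Big(S_B^\circ(r)-\sum_{i\in B}\psi_{bi}\Big)=o(m).\tag{B.7}$$
This is a mean-square version of the expansion for induced order statistics; compare Bhattacharya (1974).

If $b=1$, the difference is a constant minus the sum of $Y_i^*$ over the $m-r$ largest $V_i$. Its variance is at most $m-r=o(m)$, by the argument of Lemma 2.

If $b<1$, let $e_i=1(V_i\le V_{(r)})-1(V_i\le b)$. Up to a constant, the difference is
$$\sum_{i\in B}(Y_i^*-\mu(V_i))e_i+\sum_{i\in B}(\mu(V_i)-\mu(b))e_i.$$
The first sum has variance at most $\mathbb E\sum_i|e_i|=\mathbb E|r-\mathrm{Bin}(m,b)|\le\epsilon_nm+\sqrt m$.

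For the second sum, fix $i$ and let $\zeta$ be the $r$th smallest of the other $m-1$ values of $V$. The sum equals $\mu(V_i\wedge\zeta)-\mu(V_i\wedge b)$ plus a function of those other values. The two arguments of $\mu$ either coincide or both lie between $\zeta$ and $b$. Since $\zeta\to b$ in probability uniformly in $r$, and $\mu$ is bounded and continuous at $b$, this difference tends to zero in $L^2$. The Efron–Stein inequality gives (B.7).

*Step 4: linearization of a level.* For the values of $r$ in Step 3 let
$$\xi_B(r)=w_B\Big\{S_B(r)-\mathbb E_US_B(r)-\sum_{i\in B}\psi_{bi}\Big\},$$
and let $\xi_B(r)=0$ otherwise. Lemma 2 gives $\mathbb E_U(S_B(r)-S_B^\circ(r))^2\le2m^2\delta_B$. By (B.7), Lemma 3 applies conditionally with
$$\alpha=3m2^{-j},\qquad s^2\le4^{-j}\{4m^2\omega_j+o(2^j)\}.$$
As $2^j\asymp n$, $m\asymp n^{1/3}$ and $\omega_j=O_P(1)$, it follows that $\sum_B\xi_B(r_{jk})=o_P(n^{-1/2})$. By (B.3), $\beta(r_{jk})=O_P(n^{-2/3})$. With Step 2, this yields
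$$\Delta_j=\sum_{i\in I_j\cup I_{j+1}}w_{ji}\psi_{b_di}+o_P(n^{-1/2}).$$

*Step 5: conclusion.* Fix $p\ge1$. By Lemma 1 and Step 4, apart from the remainder in (B.6) and an $o_P(n^{-1/2})$ term, $\hat\theta-\theta$ equals
$$\sum_{d=0}^{p-1}2^{d-J}\sum_{i\in I_{J-d}}(\psi_{b_{d-1}i}-\psi_{b_di})+2^{p-J}\sum_{i\in I_{J-p}}\psi_{b_{p-1}i}.$$
These are independent averages of bounded, centered i.i.d. variables. Multiplied by $\sqrt n$, their sum is asymptotically normal with variance
$$\sum_{d<p}2^{d+1}\operatorname{Var}(\psi_{b_{d-1}}-\psi_{b_d})+2^{p+1}\operatorname{Var}\psi_{b_{p-1}}.$$
This tends to $\sigma^2$ as $p\to\infty$, and (B.6) completes the proof. ∎

## Appendix C: Proof of Corollary 2

Let $s=\Phi^{-1}(u)$ and $\kappa=\gamma_1^2$. Then $t(u)=\Phi(\gamma_1s-\gamma_0)$, and Assumption 1 holds with $V=\Phi(e)$. Since $\phi(s)/\Phi(s)\sim|s|$ as $s\to-\infty$,
$$\frac{ut'(u)}{t(u)}=\gamma_1\frac{(\phi/\Phi)(\gamma_1s-\gamma_0)}{(\phi/\Phi)(s)}\to\kappa\qquad\text{as }u\to0.$$
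Thus $t(u)=u^{\kappa+o(1)}$ and $t(u)/t(u/2)$ is bounded. Assumption 2 follows from Remark 1.

With $\kappa'=\min(\kappa,1)$ we have $Q(a)=a^{\kappa'-1+o(1)}$, so $\iota_n=n^{-\kappa'/(1+\kappa')+o(1)}$. Balancing $t(a)^2$ and $1/(na)$ gives $\rho_n^D=n^{-\kappa/(1+2\kappa)+o(1)}$. Substituting $\kappa=R^2/(1-R^2)$ gives the stated rates.

The moment in Corollary 1(a) is finite if $\kappa>1$ and infinite if $\kappa<1$. If $\kappa=1$, it equals $\int\Phi(s-\gamma_0)\phi(s)\Phi(s)^{-2}ds$. The integrand is asymptotic to $|s|e^{\gamma_0s-\gamma_0^2/2}$ as $s\to-\infty$. The integral is therefore finite if and only if $\gamma_0>0$, that is, $\mathbb P(D=1)>1/2$. ∎
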